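# Entropic Couplings Without Conditioning: A Sharp Smoothness Threshold for Finite-Energy Markov Diffusions in Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport (EOT) is used to pair unpaired populations of samples, often with costs other than the squared Euclidean one. Generative solvers for such costs, like GENOT, show the source point to the network throughout sampling. We ask when this conditioning can be removed: when is an EOT coupling exactly the endpoint law of a diffusion $dX_t=b(t,X_t)\,dt+\sigma\,dB_t$ with $\mathbb E\int_0^1|b|^2dt<\infty$? In every dimension $d\ge2$, the threshold is one derivative of the cost. For compactly supported marginals and a target of finite entropy, such a diffusion exists for every $C^{1,\alpha}$ cost with $\alpha>0$, and more generally for every Lipschitz cost whose gradient is Hölder on average. This covers entropic (fused) Gromov–Wasserstein couplings with $C^{1,\alpha}$ costs when the source dimension is at most the target dimension. For marginals with densities bounded above and below on a cube, no such diffusion exists for a Baire-generic $C^1$ cost, at any noise level, although a conditional diffusion of finite energy does.

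## 1 Introduction

**Entropic Couplings as Generative Models.** For the squared Euclidean cost, the EOT coupling is the endpoint law of a Schrödinger bridge [4]. This is a Markov diffusion of finite energy, and dynamic solvers learn its drift [3]. Klein, Uscidda, Theis and Cuturi [1] argue that single-cell genomics needs other costs, as well as Gromov–Wasserstein (GW) couplings. Their method, GENOT, gives up the link with Schrödinger bridges and conditions the generator on the source point. They support this choice with a result of De Bortoli et al. [2]: under mild assumptions, bridge matching preserves a coupling only if it is the static Schrödinger bridge of the chosen reference process.

**The Missing Question.** That result concerns one training procedure with a fixed reference. It does not say whether the restriction comes from the procedure or from Markov diffusions themselves. To separate the two, we look for a diffusion with constant noise that meets three requirements:

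- **R1**: its endpoint law is *exactly* the given coupling,
- **R2**: its drift depends only on time and the current state, with no extra coordinates,
- **R3**: its expected energy is finite.

The last requirement says that the Schrödinger bridge objective is finite and that the drift is a square-integrable regression target.

**Contributions.** We find how smooth the cost must be to guarantee **R1**–**R3**.

- For $d\ge2$, compactly supported marginals and a target of finite entropy, we construct such a diffusion for every Lipschitz cost whose gradient is Hölder on average (Theorem 3.2).
- We deduce the same for (fused) GW couplings with $C^{1,\alpha}$ costs and source dimension at most $d$. We also obtain a Schrödinger bridge formulation of EOT for every $C^{1,\alpha}$ cost (Corollary 3.3).
- We prove that a finite-energy Markov endpoint law, with compactly supported marginals of bounded density, is within $o(n^{-1/d})$ in total variation of a mixture of $n$ product measures (Theorem 3.4).
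- For marginals with densities bounded above and below on a cube, we show that a generic $C^1$ cost violates this bound (Theorem 3.5). So $C^{1,\alpha}$ cannot be weakened to $C^1$.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the total variation norm, so Pinsker's inequality reads $\|p-q\|^2\le2\,\mathrm{KL}(p|q)$. A compactly supported probability measure $\nu$ has *finite entropy* if it has a density, also written $\nu$, with $\mathrm{Ent}(\nu)=\int\nu\log\nu<\infty$. On $C([0,1];\mathbb R^d)$, $X$ is the canonical process and $X^*_t=X_{1-t}$. The law of $(X_0,X_1)$ under $P$ is $P_{01}$. Finally, $W_\mu$ is the law of $X_0+\sigma B_t$ with $X_0\sim\mu$.

**Linear and Quadratic Entropic OT.** For compactly supported $\mu,\nu$, a continuous cost $c$ and $\varepsilon>0$, consider
$$\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).\tag{LEOT}$$
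Its solution $\pi_c$ is the unique coupling of the form $e^{(f\oplus g-c)/\varepsilon}\mu\otimes\nu$. The potentials $f,g$ are continuous, and $C^1$ if $c$ is [7]. The quadratic problem is
$$\min_{\pi\in\Pi(\mu,\nu)}\iint\Phi\,d\pi\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu),\tag{QEOT}$$
where $\Phi=|c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')|^2$ for GW. The fused problem adds a term $c(x,y)$ to $\Phi$.

**Finite-Energy Diffusions.** The *energy* of a path law $P$ with initial law $\mu$ is $\mathcal E(P)=\mathrm{KL}(P|W_\mu)$. If it is finite, then
$$dX_t=b_t\,dt+\sigma\,dB_t,\qquad \mathcal E(P)=\frac1{2\sigma^2}\,\mathbb E\int_0^1|b_t|^2dt,$$
where $b_t$ is the $L^2(dt\otimes P)$-limit of $u^{-1}\mathbb E[X_{t+u}-X_t\mid X_{[0,t]}]$ as $u\downarrow0$ [5]. Hence $b_t=b(t,X_t)$ when $P$ is Markov. Conversely, a finite-energy solution of an equation with drift $b(t,X_t)$ is Markov, and its law is determined by $(\mu,b)$, by Girsanov's formula [6, Ch. 7]. A **Markov realization** of $\pi$ is a Markov law $P$ with $P_{01}=\pi$ and $\mathcal E(P)<\infty$.

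**Conditional Diffusions.** Joining $(X_0,X_1)\sim\pi$ by a Brownian bridge gives a drift $b(t,X_t,X_0)$ [2] and energy $\mathrm{KL}(\pi|(W_\mu)_{01})$. For $\pi=\pi_c$, this is finite for every continuous $c$ as soon as $\nu$ has finite entropy. That condition on $\nu$ is necessary for any finite-energy path law, by data processing.

## 3 Markov Realizations of Entropic Couplings

We state the existence theorem in §3.1, apply it in §3.2, and show in §3.3 that it is sharp. All proofs are in App. B.

### 3.1 Regular Costs Need No Conditioning

For a Lipschitz function $c$ on $\mathbb R^{2d}$, let $o_c(w,r)$ be the essential supremum of $|\nabla c(w')-\nabla c(w'')|$ over $w',w''$ in the open ball $B(w,r)$.

**Definition 3.1.** A Lipschitz cost $c$ is *regular* for $(\mu,\nu)$ if, for some $C,\alpha>0$,
$$\int o_c(w,r)\,d(\mu\otimes\nu)(w)\le Cr^\alpha\qquad(0<r\le1).$$

Only the values of $c$ near the supports matter. A $C^{1,\alpha}$ cost is regular for all compactly supported marginals. Non-smooth examples are given in §5.

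**Theorem 3.2 (Exact realization at finite energy).** *Let $d\ge2$ and $\sigma>0$. Let $\mu_0,\nu_0$ be compactly supported probability measures on $\mathbb R^d$, with $\nu_0$ of finite entropy, and let $c$ be regular for $(\mu_0,\nu_0)$. Then the probability measure $\pi\propto e^{-c}\mu_0\otimes\nu_0$ has a Markov realization.*

**Outline of the Construction.** A Markov particle can store information only in its position, and noise erases detail of size $h$ in time $h^2$. For each dyadic $h$, we capture a small fraction of the particles at time about $h^2$ in thin moving cubes, which record their positions to precision $h$. These cubes are carried out through the other particles and routed to their targets.

Regularity lets the captured fraction be about $h^{1+\alpha}$. The route costs about $h^{-2/(2-\alpha)}$ per captured particle, so the total is summable. The main difficulty is that the cubes are obstacles for all other particles and so perturb the coupling. We can correct errors only by *adding* mass at finer scales. A supersolution keeps every partial construction below the target while leaving a deficit of order $h^{1+\alpha}$.

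### 3.2 Linear, Quadratic and Fused Couplings

**Corollary 3.3.** *Let $d\ge2$ and $\sigma,\varepsilon>0$. Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, with $\nu$ of finite entropy.*

1. *(Linear) If $c$ is regular for $(\mu,\nu)$, then $\pi_c$ has a Markov realization.*
2. *(Quadratic and fused) If $\Phi$ is $C^{1,\alpha}$ for some $\alpha>0$, then every solution of (QEOT) has a Markov realization.*
3. *(Dynamic formulation) Let $K$ be a cube and $c$ a $C^{1,\alpha}$ cost. There is a single finite-energy Markov law $P^c$ such that, for all marginals of finite entropy on $K$, the minimizer of $\mathrm{KL}(\cdot|P^c)$ with these marginals has endpoint law $\pi_c$.*

In parts 1 and 2, $\mu$ may be singular. A source in $\mathbb R^p$ with $p\le d$ is therefore covered by padding with zeros.

### 3.3 One Derivative Is Not Enough

Let $\mathrm{err}_n(\pi)$ be the total variation distance from $\pi$ to the set of mixtures of at most $n$ product probability measures.

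**Theorem 3.4 (Finite energy limits memory).** *Let $d\ge1$, and let $\mu,\nu$ have densities at most $M$ and support in $[0,1]^d$. If $P$ is a Markov realization of $\pi\in\Pi(\mu,\nu)$, then for all $n\ge2$,*
$$\mathrm{err}_n(\pi)\le C(d,\sigma,M)\,\bigl(1+\mathcal E(P)\bigr)\,n^{-1/d}(\log n)^{-1/4}.$$

Every Lipschitz density is approximable at rate $n^{-1/d}$. The logarithmic gain is what decides the critical case.

**Theorem 3.5 (Generic $C^1$ costs need conditioning).** *Let $d\ge1$ and $\varepsilon>0$, and let $\mu,\nu$ be probability measures on $[0,1]^d$ with densities in $[1/M,M]$. For all $c$ in a dense $G_\delta$ subset of $C^1([0,1]^{2d})$, the coupling $\pi_c$ has no Markov realization, for any $\sigma>0$.*

## 4 Related Work and Discussions

**Bridge Matching and Conditioning.** The closest works are [1, 2]. Recent papers study the information lost when a given mixture of bridges is made Markov [14, 15]. Generalized and twisted bridge matching [12, 13] start from a running potential, which then induces a static cost. Corollary 3.3 goes from the cost to the reference process. This is consistent with [2], where the reference is fixed in advance.

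**Prescribing Laws of Markov Processes.** Diffusions with prescribed *one-time* marginals are classical, including at finite energy [9]. Those results do not control the joint law of the endpoints. Baradat and Léonard [8] describe finite-entropy Markov laws through additive functionals, and point out that imposing an endpoint coupling leads to non-Markov entropy minimizers.

On finite state spaces, our question is the embedding problem for stochastic matrices. There, Owen, Kolchinsky and Wolpert [10] bound the number of hidden states by the nonnegative rank, the notion behind $\mathrm{err}_n$. Brenier and Gangbo [11] approximate maps by diffeomorphisms when $d\ge2$. We know of no earlier smoothness criterion for exact realization at finite energy.

**Borrowed Tools.** That non-intersecting paths can be mixed without losing the Markov property is a familiar observation; see, e.g., [14]. Our routing combines Cantor's interleaving of digits with additive coupling layers [16]. Counting sign patterns of low-rank matrices is due to Alon, Frankl and Rödl [18].

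## 5 Examples

**Piecewise Smooth Costs.** Let $\mu,\nu$ have bounded densities and compact supports. Suppose $c$ is Lipschitz and is $C^2$ off a finite union $\Sigma$ of hyperplanes, with $|\nabla^2c|\le C/\mathrm{dist}(\cdot,\Sigma)$ near the supports. Splitting the integral at distance $\sqrt r$ from $\Sigma$ shows that $c$ is regular with $\alpha=1/2$. This covers $\|x-y\|_p$ for $1\le p\le\infty$ and every cost computed by a ReLU network.

**The Coulomb Cost.** The cost $1/|x-y|$ is used in [1] to show that unconditioned flow matching can lose a coupling. On disjoint compact supports it is smooth. If $d\ge2$ and the target has finite entropy, its EOT coupling therefore has a Markov realization.

**Conclusion.** In dimension at least two, for compactly supported marginals and a target of finite entropy, finite-energy Markov diffusions represent the EOT coupling of every regular cost exactly. For generic $C^1$ costs on a cube they fail, while conditional diffusions succeed.

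# Appendix

## A Limitations

- Theorem 3.2 is an existence result. Its drift is unbounded and has structure at all scales, and we make no claim that it is easy to learn.
- The threshold is sharp on the Hölder scale. We do not characterize the individual costs that admit a Markov realization.
- The construction needs two coordinates. On the line, continuous strong Markov processes have totally positive transition kernels [19], which is an obstruction of a different kind.
- Infinite costs, unbounded supports and singular targets are not covered.

## B Propositions and Proofs

Rescaling space, we take $\sigma=1$. Constants $C$ and $c_0>0$ may change from line to line.

### B.1 A Network of Lanes

Fix $\alpha\in(0,1/4]$ and set $\beta=2/(2-\alpha)$, so that $1<\beta<1+\alpha$. Fix a power of two $D\ge2$ and let $\mathcal B=(-D,D)^d$. Throughout B.1 and B.2, $J$ is a large integer, and $x\lesssim y$ means $x\le Cj^Cy$. Put
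$$h_j=2^{-j},\qquad r_j=jh_j,\qquad\theta_j=2^{-\lfloor\alpha j\rfloor},\qquad\ell_j=h_j/\theta_j,$$
and let $g_j$ be the largest power of two not exceeding $h_j/j^3$. Note that $\ell_j\mathbb Z\subset\ell_{j+1}\mathbb Z$. Define the times
$$t_j=h_j^2,\qquad s_j=t_{j+1}+(h_j/j)^2,\qquad s_j'=s_j+(\theta_jg_j)^2 .$$
*Epoch $j$* is the interval $[t_{j+1},t_j]$. For $j\ge J/2$ it has two *obstacles*:
$$\begin{aligned}V_j&=\{z:\mathrm{dist}(z_1,\ell_{j+1}\mathbb Z)\le h_j/4\},&&\text{present throughout the epoch},\\ H_j&=\{z:\mathrm{dist}(z_2,g_j\mathbb Z)\le\theta_jg_j\},&&\text{present during }[s_j,s_j'].\end{aligned}$$

A *leg* is an open axis-parallel cube of half-side $\rho$, called its radius, that moves at constant velocity by a vector $\Delta$ during a time $\tau$. Its *action* is
$$(|\Delta|^2+\rho^2)/\tau+\tau/\rho^2 .$$
A *lane* is a finite sequence of legs on consecutive time intervals. At each junction we require a point that lies, for each of the two legs, within a quarter of its radius from its centre in the sup norm. The *section* of a lane at time $t$ is the current cube, or the intersection of the two cubes at a junction. A path *follows* the lane if it lies in every section. The *mass* of the lane is the measure of such paths for Brownian motion started from Lebesgue measure at the lane's initial time.

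**Lemma B.1.** *A lane with $N$ legs, radii $\rho_i$ and total action $\mathcal S$ has mass $m$ satisfying $\log(1/m)\le C\mathcal S+CN(1+\max_i|\log\rho_i|)$.*

*Proof.* Let $\rho_*=\min_i\rho_i$. Require the path to be within $\rho_*/4$ of the junction point at each junction, and of the centre at both ends. In the moving frame of a leg, the path then starts and ends in the concentric cube of radius $\rho/2$. Between two such points, the Dirichlet heat kernel of the cube is at least $\rho^{-d}e^{-C(\tau/\rho^2+\rho^2/\tau)}$. The Cameron–Martin factor for the change of frame is at least $e^{-C(|\Delta|^2+\rho^2)/\tau}$. Multiply these bounds and integrate over the $N+1$ small cubes. ∎

Let $\Gamma_j=g_j\mathbb Z^d\cap[-D,D)^d$.

**Proposition B.2 (The network).** *For all $j\ge J$ and $a,b\in\Gamma_j$ there is a lane $L^j_{ab}$ on $[s_j,1-s_j]$, said to have level $j$, such that the following hold.*

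1. *Its first section lies within $2g_j$ of $a$, and its last within $2g_j$ of $b$, in the sup norm.*
2. *Its mass satisfies $\log(1/m^j_{ab})\lesssim2^{\beta j}$.*
3. *For $t\le1/2$, each section lies inside an obstacle present at time $t$, or outside $\mathcal B$.*
4. *For $t\le1/2$, two sections at time $t$ are disjoint unless their lanes have the same level and coincide up to time $t$. At $t=1/2$ all sections are disjoint.*
5. *Properties 3 and 4 also hold for the time-reversed lanes.*

*Proof.* We construct the first half of each lane. Let $e=e(j)=\lceil j/(2-\alpha)\rceil$. Then $j/2<e\le j$ and $4^e\asymp2^{\beta j}$.

**Step 1: Moving inside the obstacles.** For $e\le i\le j$ and $0<w\le\ell$, consider the map
$$x\mapsto\ell\lfloor x/\ell\rfloor+\frac w{3i}\bigl(2(j-i)+1+\{x/\ell\}\bigr),$$
where $\{\cdot\}$ is the fractional part. It has three properties:

- its difference quotients are at least $w/(3i\ell)$;
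- its range lies in $\ell\mathbb Z+[w/(3i),2w/3]$, because $j<2i$;
- for fixed $i$, the ranges for different $j$ are at least $w/(3i)$ apart.

Call this map $\phi_{ij}$ when $(\ell,w)=(\ell_i,h_i/4)$, and $\chi_{ij}$ when $(\ell,w)=(g_i,\theta_ig_i)$.

The lane starts at time $s_j$ with centre $(a_1,\chi_{jj}(a_2),a_3,\dots,a_d)$. In the epochs $i=j,j-1,\dots,e$ it has radius $\theta_ig_j/(100j)$ and the following legs.

- On $[t_{i+1},s_i]$, if $i<j$, the second coordinate moves to $\chi_{ij}(a_2)$.
- On $[s_i,s_i']$, the first coordinate moves to $\phi_{ij}(a_1)$.
- On $[s_i',t_i]$, the cube rests if $i>e$. If $i=e$, its second coordinate increases by $6Dj$.

In the first and third legs, the cube lies in $V_i$, and different levels are separated by the first coordinate. In the second leg it lies in $H_i$, and different levels are separated by the second coordinate.

Within a level, each coordinate of the centre is an increasing function of the same coordinate of $a$. Its difference quotients are at least $\theta_i/(48i)$, since this bound survives linear interpolation. So cubes with different $a$ are disjoint.

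The terms $(|\Delta|^2+\rho^2)/\tau$ are $\lesssim\theta_i^{-4}\le2^j$, except in the last leg of epoch $e$, where the term is $\lesssim4^e$. The terms $\tau/\rho^2$ are
$$\lesssim4^{j-(1-\alpha)i}\le4^{j-(1-\alpha)e}\le2^{\beta j}.$$

**Step 2: Spreading out.** Let $\mathbf e_2$ be the second basis vector. On $[t_e,2t_e]$, keep the radius and move the centre linearly to $a+6Dj\,\mathbf e_2$. The cubes stay disjoint for the same reason as before, and the action is $\lesssim2^{\beta j}$.

Let $\lambda_j(t)$ be the piecewise linear function with $\lambda_j(2\cdot4^{-i})=2^{e-i}$ for $2\le i\le e$, constant before and after these times. On $[2t_e,1/8]$, use the centre $\lambda_j(t)(a+6Dj\,\mathbf e_2)$. On each linear piece, take the radius to be $g_j/4$ times the initial value of $\lambda_j$. Each such leg has action $\lesssim4^e+4^{j-e}\lesssim2^{\beta j}$.

From time $t_e$ on, including in Step 3, level $j$ stays in the band
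$$\lambda_j(t)(6Dj-3D)<z_2<\lambda_j(t)(6Dj+3D).$$
These bands miss $\mathcal B$, and they are disjoint because $\lambda_{j+1}\ge\lambda_j$. A level $j'$ that is still in Step 1 after time $t_e$ has $j'<j$. It lies below height $6Dj'+3D$, hence below this band.

**Step 3: Routing.** Identify the cube $2^{e-2}([-D,D)^d+6Dj\,\mathbf e_2)$, of side $\Lambda\asymp2^e$, with $[0,1)^d$. Let $2^L=2D/g_j$. Each coordinate of $a$ or $b$ is now a binary word of length $L$. We describe one coordinate, writing $a^1\dots a^L$ and $b^1\dots b^L$ for its words, and treat the others alike.

Split $[1/8,1/2]$ into stages $m=0,\dots,L-1$, with durations proportional to $8^{-m}$. At the start of stage $m$, the centre has the binary expansion
$$a^1b^1\cdots a^mb^m\,a^{m+1}\cdots a^L,$$
of length $n=L+m$. The first leg of the stage rests there with radius $2^{-n-2}$. All later legs have radius $2^{-n-9}$. The second leg starts from the same words with $b^{m+1}$ written in position $n+5$, in all coordinates at once. This small jump of the centre respects the junction condition.

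We next permute positions $2m+1,\dots,n+5$ to reach the words of stage $m+1$. This takes $O(L)$ transpositions. To transpose two bits of one coordinate, move them to the empty positions $n+6$ and $n+7$ of another coordinate, and move them back in exchanged order. Moving a bit takes two legs: one writes the copy, and one erases the original.

In each of these legs only one coordinate moves, and its velocity is determined by a resting coordinate. Two distinct centres therefore either differ in a resting coordinate or have the same velocity. In both cases they stay at least $2^{-n-7}$ apart. So lanes that have separated never meet again in this half. At time $1/2$ the centre is $a^1b^1\cdots a^Lb^L$, which determines $(a,b)$.

Give the $O(L)$ legs of a stage equal durations. In the original units, $|\Delta|\le\Lambda4^{-m}$ and $\rho\asymp\Lambda2^{-L-m}$. Each leg thus has action $\lesssim\Lambda^2+4^L/\Lambda^2\lesssim2^{\beta j}$.

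**Step 4: The second half.** Run the same construction backwards from time $1-s_j$, starting from $b$. In Step 3, insert the bits of $a$, using the words $a^1b^1\cdots a^mb^m\,b^{m+1}\cdots b^L$. The two halves have the same centre at time $1/2$. The whole lane has $O(j^2)$ legs, each with $|\log\rho|=O(j)$, so Lemma B.1 gives property 2. ∎

### B.2 Proof of Theorem 3.2

Write $\pi=k\,\mu_0\otimes\nu_0$. After cutting $c$ off away from the supports, $k$ is Lipschitz on $\mathbb R^{2d}$ and lies between two positive constants. It satisfies the bound of Definition 3.1, and we may take $\alpha\le1/4$.

We may also assume that
$$(\mu_0+\nu_0)\{z:\mathrm{dist}(z_1,\ell_{i+1}\mathbb Z)\le14r_j\}\le C\,i^4\,r_j/\ell_i\qquad(i\ge j\ge1).\tag{1}$$
Indeed, translate the whole problem along the first axis by a uniform amount in $[0,1]$. The left side then has mean at most $Cr_j/\ell_i$. Its ratios to $i^4r_j/\ell_i$ have a sum of finite mean, so (1) holds for almost every translation.

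Choose $D$ so that both supports lie in $[-D+1,D-1]^d$. We write $\mathsf n_j$ for any quantity bounded by $Ce^{-c_0j^2}$.

**Step 1: A Brownian motion that avoids the obstacles.** Let $S_j=\{z:\mathrm{dist}(z_1,\ell_j\mathbb Z)\ge h_j\}$. Let $E_j$ be the event that the path starts epoch $j$ in $S_{j+1}$, avoids the obstacles of that epoch, and ends in $S_j$. For $z\in S_{j+1}$, let $q_j(z)$ be the Brownian probability of $E_j$ given $X_{t_{j+1}}=z$. We claim that
$$q_j\ge c_0,\qquad1-q_j(z)\le C\theta_j\quad\text{if }\mathrm{dist}(z_1,\ell_{j+1}\mathbb Z)>2r_j.\tag{2}$$

The second coordinate at time $s_j$, taken modulo $g_j$, has density at most $C/g_j$. Its oscillation on $[s_j,s_j']$ is independent of that position and has mean at most $C\theta_jg_j$. So $H_j$ is hit with probability at most $C\theta_j$.

The first coordinate is independent of the second. It starts at least $h_j/2$ from $\ell_{j+1}\mathbb Z$, and $\ell_{j+1}\ge10h_j$. Its constraints hold if it stays within $h_j/8$ of the uniform motion by $h_j$ away from the nearest lattice point. By scaling, this has constant probability. If it starts further than $2r_j$ from the lattice, its constraints fail with probability $\mathsf n_j$. This proves (2).

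Let $w_j=\mathbf 1_{E_j}/q_j(X_{t_{j+1}})$, which is zero off $E_j$, and let $\omega_j=\prod_{i\ge j}w_i$. By (1) and (2), $W_{\mu_0}(E_j^c)\lesssim\theta_j$. Since $w_j\ge1$ on $E_j$ and $w_j$ has mean at most one,
$$\mathbb E_{W_{\mu_0}}|w_j-1|\le2W_{\mu_0}(E_j^c).$$
Hence the products converge, and $\omega_j\to1$, almost surely.

For $\mu_0$-almost every starting point, the mean of $\omega_j$ does not depend on $j$, by the definition of $q_j$. Fatou's lemma for the finite products shows that this mean is at most one. Fatou's lemma as $j\to\infty$ shows that it is at least one. So $\omega_JW_{\mu_0}$ is a probability law with initial law $\mu_0$. The same holds for $\nu_0$.

For the rest of B.2, $\mathbb E$ refers to independent paths $X\sim\omega_JW_{\mu_0}$ and $Y\sim\omega_JW_{\nu_0}$. Put $\xi_j=(X_{t_j},Y_{t_j})\in S_j^2$, and let $U_j$ be the transition operator of the pair over epoch $j$:
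$$U_jF(w)=\mathbb E[F(\xi_j)\mid\xi_{j+1}=w].$$
Because $w_j\le C$, each path moves by at most $r_j$ during epoch $j$, except with conditional probability $\mathsf n_j$. Since $\sum_{i\ge j}r_i\le3r_j$,
$$\sup_{t\le t_j}|(X_t,Y_t)-(X_0,Y_0)|\le6r_j\quad\text{except with probability }\mathsf n_j.\tag{3}$$

**Step 2: A supersolution.** For $w=(z,z')$ define
$$\kappa_i(w,r)=i\theta_i+o_k(w,r)+\mathbf 1\{\mathrm{dist}(z_1,\ell_{i+1}\mathbb Z)\le r\}+\mathbf 1\{\mathrm{dist}(z'_1,\ell_{i+1}\mathbb Z)\le r\}.$$
Given its starting point, the increment of either path over epoch $j$ has second moment at most $Ch_j^2$. When the second part of (2) applies, the mean of the increment is at most $Cr_j\theta_j$ in norm. This is because a Brownian increment is centred and we discard an event of probability $O(\theta_j)$.

On $B(w,2r_j)$, the function $k$ differs from an affine function of bounded slope by at most $o_k(w,2r_j)\,|\cdot-w|$. Therefore, on $S_{j+1}^2$,
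$$|U_jk-k|\le C_1h_j\,\kappa_j(\cdot,2r_j).$$

Set
$$B_j=(C_1+1)\sum_{i\ge j}h_i\,\kappa_i(\cdot,8r_j),\qquad u_j=k-B_j .$$
Since $B_j\le Ch_j$, we have $u_j>0$ for $j\ge J$. If $|w'-w|\le2r_j$, then $\kappa_i(w',8r_j)\ge\kappa_i(w,6r_j)$. As $6r_j\ge8r_{j+1}$, this gives
$$B_j(w')\ge B_{j+1}(w)+(C_1+1)h_j\kappa_j(w,2r_j).$$
Averaging over $w'$ and using $h_j\kappa_j\ge r_j\theta_j$, we obtain
$$U_jB_j\ge B_{j+1}+|U_jk-k|+\tfrac12r_j\theta_j,\qquad\text{hence}\qquad U_ju_j\le u_{j+1}-\tfrac12r_j\theta_j.\tag{4}$$
By (1), (3) and the regularity of $k$,
$$\mathbb EB_j(\xi_j)\le C\sum_{i\ge j}h_i\bigl(i\theta_i+r_j^\alpha+i^4r_j/\ell_i\bigr)+\mathsf n_j\lesssim2^{-(1+\alpha)j}.\tag{5}$$

**Step 3: A family of Markov measures.** For $j\ge J$, define
$$\Omega_j(X)=\frac{\omega_{j+1}}{q_j(X_{t_{j+1}})}\,\mathbf 1\{X\text{ avoids }V_j\text{ on }[t_{j+1},s_j]\}\,\mathbf 1\{X\text{ stays in }\mathcal B\text{ on }[0,s_j]\}.$$
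Given numbers $Q^j_{ab}\ge0$, to be chosen in Step 4, set
$$Z=\sum_{j\ge J}\Omega_j(X)\,\Omega_j(X^*)\sum_{a,b\in\Gamma_j}\frac{Q^j_{ab}}{m^j_{ab}}\,\mathbf 1\{X\text{ follows }L^j_{ab}\},\qquad P=Z\,\nu_0(X_1)\,W_{\mu_0}.$$
A path follows at most one lane. We call the level of that lane the level of the path.

Fix $0<t\le1/2$. We show that $Z$ is a function of $X_{[0,t]}$ times a function of $X_{[t,1]}$. There are two cases, and $X_t$ determines which one occurs.

- Suppose $X_t$ lies in a section at time $t$. By property 3, all terms with $s_j>t$ vanish. By property 4, the remaining nonzero terms share one level and one lane history up to time $t$, both determined by $X_t$.
- Suppose $X_t$ lies in no section. Then only terms with $s_j>t$ remain. They impose the same constraints and the same factors $1/q_i$ up to time $t$.

In both cases the dependence on the past is a common factor. The case $t\ge1/2$ is symmetric. A density that factorizes in this way preserves the conditional independence of past and future given $X_t$. So $P$ is Markov, provided it is a probability measure.

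We now compute its endpoint law. We use the following notation.

- $p$ is the heat kernel at time $s_j-t_{j+1}=(h_j/j)^2$.
- $p^V$ is this kernel killed on $V_j$, and $p^\circ$ is killed on $V_j\cup\mathcal B^c$.
- $U_j^\circ\le U_j$ is $U_j$ restricted to pairs of paths that stay in $\mathcal B$.
- $\eta_{ab}$ is the normalized law of the two ends of the Brownian paths that follow $L^j_{ab}$.

Define $M_J=0$ and, on $S_{j+1}^2$,
$$A_j(z,z')=\frac1{q_j(z)q_j(z')}\sum_{a,b}Q^j_{ab}\int p^\circ(z,v)\,p^\circ(z',v')\,d\eta_{ab}(v,v'),\qquad M_{j+1}=U_j^\circ M_j+A_j .$$

The measure $\nu_0(X_1)W_{\mu_0}$ can be described as follows. Run one Brownian motion forwards from $\mu_0$ and an independent one backwards from $\nu_0$, each for time $t_j$. Join them by a Brownian bridge, weighted by the heat kernel. Integrating out the middle piece gives, for every functional $\Psi\ge0$ of two paths on $[0,t_j]$,
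$$\int_{\{\text{level}<j\}}\Psi(X,X^*)\,dP=\mathbb E\bigl[\Psi(X,Y)\,M_j(\xi_j)\,;\ X,Y\text{ stay in }\mathcal B\text{ on }[0,t_j]\bigr].\tag{6}$$
In the same way, $P(\text{level}=j)\le\mathbb EA_j(\xi_{j+1})$.

**Step 4: Choosing the weights.** We maintain $0\le M_j\le u_j$ on $S_j^2$, which holds for $j=J$. Let $G_j=u_j-M_j$ be the deficit. Start independent Brownian motions at $v,v'$ at time $s_j$. Let $\tilde G(v,v')$ be the expectation of $G_j$ at their positions at time $t_j$, restricted to the event that both obey the constraints of $E_j$ on $[s_j,t_j]$. Then $0\le\tilde G\le\sup k$ and
$$U_jG_j(z,z')=\frac1{q_j(z)q_j(z')}\iint p^V(z,v)\,p^V(z',v')\,\tilde G(v,v')\,dv\,dv' .$$
With $C_a=a+[0,g_j)^d$, choose
$$Q^j_{ab}=\tfrac{15}{16}\iint_{C_a\times C_b}\tilde G .$$

Two estimates compare $A_j$ with $U_jG_j$.

First, if $|v-\tilde v|_\infty\le3g_j$, then $p(z,v)\le(1+C/j)\,p(z,\tilde v)+\mathsf n_j$. Indeed, when $|v-z|\le h_j$ the exponents differ by at most $Cj^2g_j/h_j\le C/j$. Otherwise $p(z,v)=\mathsf n_j$.

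Second, if the killing set is at distance at least $h_j/4$ from $z$, then killing changes $p(z,\cdot)$ by $\mathsf n_j$ uniformly. For $|v-z|\ge h_j/8$, the kernel itself is $\mathsf n_j$. For the other $v$, apply the strong Markov property at the killing time, when the path is at least $h_j/8$ from $v$. This estimate applies to $p^V$ for all $z\in S_{j+1}$. It applies to $p^\circ$ if also $z\in\mathcal B':=[-D+\frac12,D-\frac12]^d$.

Now use property 1 of the network, together with $q_j\ge c_0$, $\sum_{a,b}Q^j_{ab}\le C$ and $\sup p\le e^{Cj}$. For large $J$ we get
$$A_j\le U_jG_j+\mathsf n_j\ \text{ on }S_{j+1}^2,\qquad A_j\ge\tfrac78U_jG_j-\mathsf n_j\ \text{ on }(S_{j+1}\cap\mathcal B')^2.\tag{7}$$
The lower bound also uses that $p(z,\cdot)$ gives mass $\mathsf n_j$ to $\mathcal B^c$ when $z\in\mathcal B'$.

By (4) and (7), $M_{j+1}\le U_ju_j+\mathsf n_j\le u_{j+1}$. The induction therefore continues.

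**Step 5: The endpoint law is exact.** Let $\gamma_j=\mathbb EG_j(\xi_j)$, and decompose
$$G_{j+1}=(u_{j+1}-U_ju_j)+(U_jG_j-A_j)+(U_j-U_j^\circ)M_j .$$
By (4), the first term is at most $2U_jB_j$. By (3) and (7), the second has mean at most $\gamma_j/8+\mathsf n_j$. By (3), the third has mean $\mathsf n_j$. Thus
$$\gamma_{j+1}\le\gamma_j/8+2\,\mathbb EB_j(\xi_j)+\mathsf n_j .$$
Since $2^{1+\alpha}<8$, estimates (5) and (7) give
$$\gamma_j\lesssim2^{-(1+\alpha)j},\qquad P(\text{level}=j)\le\gamma_j+\mathsf n_j\lesssim2^{-(1+\alpha)j}.\tag{8}$$
It follows that $M_j(\xi_j)=k(\xi_j)-B_j(\xi_j)-G_j(\xi_j)$ converges to $k(X_0,Y_0)$ in $L^1$. Letting $j\to\infty$ in (6) yields $P_{01}=k\,\mu_0\otimes\nu_0=\pi$. In particular, $P$ is a Markov probability measure.

**Step 6: The energy is finite.** By the chain rule,
$$\mathcal E(P)\le\mathrm{KL}(P|W_{\mu_0})\le\int\log_+Z\,dP+\int\log_+\nu_0(X_1)\,dP .$$
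The last term is finite, because $k$ is bounded and $\nu_0$ has finite entropy. On a path of level $j$, property 2 gives
$$\log_+Z\le Cj^C2^{\beta j}+\sum_{i\ge j}\Bigl(\log\frac1{q_i(X_{t_{i+1}})}+\log\frac1{q_i(X^*_{t_{i+1}})}\Bigr).$$
By (8), the first term contributes at most $C\sum_jj^C2^{(\beta-1-\alpha)j}$. This is finite since $\beta<1+\alpha$.

The term of index $i$ in the sum occurs only on $\{\text{level}<i+1\}$. By (6) and $M_{i+1}\le\sup k$, its integral is at most
$$C\,\mathbb E\Bigl[\log\frac1{q_i(X_{t_{i+1}})}+\log\frac1{q_i(Y_{t_{i+1}})}\Bigr].$$
By (1)–(3) this is at most $Ci^C\theta_i$, which is summable. ∎

### B.3 Proof of Corollary 3.3

For part 1, apply Theorem 3.2 to the cost $c/\varepsilon$, with $\mu_0\propto e^{f/\varepsilon}\mu$ and $\nu_0\propto e^{g/\varepsilon}\nu$.

For part 2, let $\pi$ solve (QEOT). Compare it with $(1-t)\pi+t\pi'$ for any $\pi'\in\Pi(\mu,\nu)$, use the convexity of KL, and let $t\downarrow0$. This shows that $\pi$ solves (LEOT) for the cost
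$$w\mapsto\int[\Phi(w,w')+\Phi(w',w)]\,d\pi(w').$$
That cost is $C^{1,\alpha}$, so part 1 applies.

For part 3, let $P^c$ be a Markov realization of the probability measure proportional to $e^{-c/\varepsilon}dx\,dy$ on $K^2$. By the chain rule, the minimizer of $\mathrm{KL}(\cdot|P^c)$ has the bridges of $P^c$, and its endpoint law minimizes $\mathrm{KL}(\pi|P^c_{01})$ over $\Pi(\mu,\nu)$. On that set, $\varepsilon\,\mathrm{KL}(\pi|P^c_{01})$ is the objective of (LEOT) plus a finite constant. ∎

### B.4 Proof of Theorem 3.4

Let $\bar{\mathcal E}=1+\mathcal E(P)$. Expectations are now under $P$.

**Step 1: Global bounds.** Brownian motion started from Lebesgue measure is reversible. The time reversal of $P$ therefore has energy $\mathcal E(P)+\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)\le C\bar{\mathcal E}$. The drift representation gives $\mathbb E|X_t-X_0|^2\le C\bar{\mathcal E}t$.

The mutual information $I(X_0;X_t)$ is at most the relative entropy of the law of $(X_0,X_t)$ with respect to $\mu\otimes\mathcal N(0,I_d)$. Hence
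$$I(X_0;X_t)\le\mathcal E(P)+\tfrac d2\log\tfrac1t+\tfrac12\mathbb E|X_t|^2\le C\bar{\mathcal E}+\tfrac d2\log\tfrac1t .\tag{9}$$
By time reversal, $I(X_{1/2};X_1)\le C\bar{\mathcal E}$.

**Step 2: Finding a quiet window.** Let $F_t$ and $G_t$ be the conditional laws of $X_0$ and of $X_1$ given $X_t$. For a window $[t-u,t+u]$, put
$$v^-=\mathbb E\|F_{t-u}-F_t\|^2,\qquad v^+=\mathbb E\|G_{t+u}-G_t\|^2 .$$
Pinsker's inequality and the Markov property give
$$v^-\le2\,[I(X_0;X_{t-u})-I(X_0;X_t)],\qquad v^+\le2\,[I(X_{t+u};X_1)-I(X_t;X_1)].$$
Let $e^\pm(z)$ be the relative entropy of the law of $X_{t\pm u}$ given $X_t=z$ with respect to $\mathcal N(z,uI_d)$. Put $e=\mathbb E[e^+(X_t)+e^-(X_t)]$.

Fix an integer $L\ge1$ and let $N=2^{L+1}$. For each $\tau\in\{2^{-2},\dots,2^{-L-1}\}$, split $[\tau,2\tau]$ into $N$ windows, so that $u=\tau/(2N)$. The information bounds telescope over these $LN$ windows, and the chain rule for relative entropy applies in both time directions. With Step 1 this gives
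$$\sum v^-\le C\bar{\mathcal E}L,\qquad\sum v^+\le C\bar{\mathcal E},\qquad\sum e\le C\bar{\mathcal E}.$$
By Cauchy–Schwarz, some window satisfies
$$\sqrt{v^-v^+}+e\le\frac{C\bar{\mathcal E}}{N\sqrt L}.\tag{10}$$

**Step 3: Quantizing the state.** Fix this window, and let $R^2=N\tau\sqrt L\ge1$. Call $z$ *good* if $e^+(z)$ and $e^-(z)$ are at most $1/50$ and $z$ is within distance $R$ of the support of $\mu$. By Markov's inequality,
$$P(X_t\text{ is not good})\le\frac{C\bar{\mathcal E}}{N\sqrt L}.$$
Partition the good set by a grid of cubes of diameter $\sqrt u/2$, and add its complement as one more cell. The number of cells is at most $(CR/\sqrt u)^d\le(CNL^{1/4})^d$.

Let $z,z'$ be good points of one cell. By Pinsker's inequality, their forward transition laws are at distance at most $\frac15+\frac12+\frac15<1$. They therefore share a common part of mass at least $1/2$. Integrating the triangle inequality against this common part gives
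$$\|G_t(z)-G_t(z')\|^2\le4v^+(z)+4v^+(z'),$$
where $v^+(z)=\mathbb E[\|G_{t+u}-G_t\|^2\mid X_t=z]$. The backward transition laws give the analogous bound for $F_t$.

Let $X'$ be a conditionally independent copy of $X_t$ given its cell. Then $\hat\pi=\mathbb E[F_t(X_t)\otimes G_t(X')]$ is a mixture of product measures, one per cell. The Markov property gives $\pi=\mathbb E[F_t(X_t)\otimes G_t(X_t)]$, so
$$\pi-\hat\pi=\tfrac12\,\mathbb E\bigl[(F_t(X_t)-F_t(X'))\otimes(G_t(X_t)-G_t(X'))\bigr].$$
By Cauchy–Schwarz on the good cells and (10),
$$\|\pi-\hat\pi\|\le4\sqrt{v^-v^+}+2P(X_t\text{ is not good})\le\frac{C\bar{\mathcal E}}{N\sqrt L}.$$
For large $n$, take the largest $L$ with $(CNL^{1/4})^d\le n$. Then $NL^{1/4}\asymp n^{1/d}$ and $L\asymp\log n$, which gives the claim. Small $n$ are absorbed in the constant. ∎

### B.5 Proof of Theorem 3.5

For $A\in\mathbb N$, let
$$\mathcal F_A=\{c\in C^1([0,1]^{2d}):\ \mathrm{err}_n(\pi_c)\le A\,n^{-1/d}(\log n)^{-1/4}\text{ for all }n\ge2\}.$$
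By Theorem 3.4, every cost that has a Markov realization for some $\sigma$ lies in $\bigcup_A\mathcal F_A$. By Baire's theorem, it suffices to show that each $\mathcal F_A$ is closed and has empty interior.

**Step 1: Closedness.** The product form of EOT couplings gives
$$\mathrm{KL}(\pi_c|\pi_{c'})+\mathrm{KL}(\pi_{c'}|\pi_c)=\varepsilon^{-1}\int(c'-c)\,d(\pi_c-\pi_{c'}).$$
By Pinsker's inequality, $\|\pi_c-\pi_{c'}\|\le\|c-c'\|_\infty/\varepsilon$. So $\mathcal F_A$ is closed.

**Step 2: Small perturbations.** Fix $c$ and write $\pi_c=k\,\mu\otimes\nu$, where $k$ is positive and $C^1$. Split $[0,1]^d$ into $N=q^d$ equal cubes. For each cube $a$, choose a smooth $\psi_a$ supported in its interior with
$$|\psi_a|\le1,\qquad|\nabla\psi_a|\le Cq,\qquad\int\psi_a\,d\mu=0,\qquad\int\psi_a^2\,d\mu\ge c_0/N .$$
A weighted difference of two disjoint bumps has these properties, because the density of $\mu$ lies in $[1/M,M]$. Choose $\tilde\psi_b$ in the same way for $\nu$.

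For $H\in\{\pm1\}^{N\times N}$ and small $\delta>0$, put
$$k_H=k+\frac\delta q\sum_{a,b}H_{ab}\,\psi_a\otimes\tilde\psi_b,\qquad c_H=c-\varepsilon\log(k_H/k).$$
The measure $k_H\,\mu\otimes\nu$ has marginals $\mu,\nu$ and has the product form for $c_H$. It therefore equals $\pi_{c_H}$. Moreover $\|c_H-c\|_{C^1}\le C\delta$, uniformly in $q$ and $H$.

**Step 3: Counting.** For a signed measure $\rho$, let $T(\rho)_{ab}=\int\psi_a\otimes\tilde\psi_b\,d\rho$. Then $\sum_{a,b}|T(\rho)_{ab}|\le\|\rho\|$, and $T$ maps mixtures of $n$ products to matrices of rank at most $n$. The $(a,b)$ entry of $T(\pi_{c_H})-T(\pi_c)$ has sign $H_{ab}$ and size at least $c_1\delta/(qN^2)$, for a constant $c_1>0$.

Suppose that $\mathrm{err}_n(\pi_{c_H})<c_1\delta/(4q)$. Then there are $U,V\in\mathbb R^{N\times n}$ such that $UV^\top-T(\pi_c)$ has the sign of $H$ in at least three quarters of its entries.

Warren's theorem [17] states that $m$ real polynomials of degree at most $s$ in $l\le m$ variables take at most $(8esm/l)^l$ sign patterns in $\{-1,0,1\}^m$. So the matrices $UV^\top-T(\pi_c)$ have at most $(8eN/n)^{2Nn}$ sign patterns. Take $n=\lfloor c_2N\rfloor$, with $c_2>0$ a small absolute constant. For large $N$, the number of patterns is then at most $e^{N^2/10}$.

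By Hoeffding's inequality, a uniformly random $H$ agrees with a given pattern in three quarters of the entries with probability at most $e^{-N^2/8}$. Hence some $H$ satisfies
$$\mathrm{err}_n(\pi_{c_H})\ge\frac{c_1\delta}{4q}\ge c_0\,\delta\,n^{-1/d}.$$
For $q$ large, this exceeds $A\,n^{-1/d}(\log n)^{-1/4}$, so $c_H\notin\mathcal F_A$. Since $\delta$ is arbitrarily small, $\mathcal F_A$ has empty interior. ∎
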